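# Overload without Voltage Collapse in Meshed AC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage collapse is usually regarded as the certain outcome of a demand that exceeds the capacity of a network. Avraam and Mallada proved this for a star DC network whose loads adjust their conductances in pursuit of constant power. We ask for which networks the implication holds. We keep their load model, give each load its own time constant, and consider single-source networks of lossy resistive-inductive lines without shunts or transformers. Every overload forces collapse if the network is resistive, is radial, or has at most two loads. If all lines share an impedance angle $\psi>0$, overload by a factor above $1/\cos\psi$ forces collapse, but some overloaded networks avoid it. If two different angles are available, however close, no factor suffices. For every $K$ we construct a meshed network with six loads, and suitable demands and time constants, in which no choice of conductances gives every load $1/K$ of its demand. The uncontrolled loads nevertheless have a locally stable periodic orbit on which all demands are met on average and all load voltages exceed half the source voltage. The constructions use widely separated impedances and impose no upper voltage limit.

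## 1 Introduction

A load that regulates its consumption answers a shortage of power by raising its conductance. When the network cannot supply the demand, this response lowers the voltage and deepens the shortage, ending in Voltage Collapse (VC) [1]. The onset is associated with the loss of an equilibrium in a saddle-node bifurcation [2]. Much of voltage stability assessment therefore consists of deciding whether the power flow equations are solvable [3].

The absence of equilibria is a static property, whereas collapse is a property of trajectories. Avraam and Mallada [4, Theorem 1], continuing [5], connect the two for a star direct current (DC) network. They show that under overload the total conductance grows without bound, so the voltage tends to zero. This is why their stabilizing controller sheds load. Matveev et al. [6] prove a similar implication for an auxiliary monotone voltage dynamics on DC networks and decoupled reactive networks. Neither argument covers meshed alternating current (AC) networks, to which [4] proposes to extend its analysis. This leads to two questions:

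- In which networks does overload force voltage collapse?
- Where it does not, is there at least some level of overload that does?

We study them for single-source networks of lossy resistive-inductive lines, with the load model of [4] and arbitrary positive time constants. Let $\mu$ be the ratio of demand to capacity. The worst case over all such systems depends on the impedance angles that the lines may have.

| Available line angles | Supremum of $\mu$ at which some solution avoids VC |
|---|---|
| only $0$ (DC) | $1$ |
| a single $\psi\in(0,\pi/2)$ | greater than $1$, at most $1/\cos\psi$ |
| at least two different angles | $\infty$, already with six loads |

Every $\mu>1$ forces collapse in radial networks and in networks with at most two loads. With two line angles, three loads can already avoid it. In all our examples the loads oscillate by themselves and receive their full demand on average, with no controller and no shedding.

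The collapse results use familiar static ideas: convexity of DC feasibility (see [7]), conic relaxations of radial power flow [8, 9], and fixed-point formulations [10]. The main contribution is the construction of overloaded systems that do not collapse. Oscillations born from an equilibrium in a Hopf bifurcation are well known in power systems [11], and Desai et al. [12] recently showed that periodic forcing can reduce loadability. Here the system is unforced, has no equilibrium at all, and operates above its static limit. We know of no earlier result of this kind. We borrow Epstein's observation that passive networks with two kinds of elements can amplify voltage [13]. The synthesis of a prescribed response at one frequency is in the spirit of [14].

Section 2 sets up the model, and Section 3 gives conditions under which overload forces collapse. Section 4 develops the components of our constructions, which Section 5 assembles. Section 6 concludes. The lemmas are proved in Appendix A.

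## 2 Problem Setup

A *network* is a finite connected graph, with parallel lines allowed, whose source bus $0$ is held at voltage $1$. Each line has an impedance $\rho e^{j\psi}$, with $\rho>0$ and *angle* $\psi\in[0,\pi/2)$. There are no shunts or transformers. Load $k\in\{1,\dots,n\}$ is a conductance $g_k\ge0$ between ground and a bus other than $0$. A bus may carry several loads or none.

Since the lines are lossy, Kirchhoff's laws have a unique solution. The load voltages, currents and powers satisfy

$$v=E-Zi,\qquad i_k=g_kv_k,\qquad P_k(g)=g_k|v_k|^2, \tag{1}$$

where $E=\mathbf 1$ and $Z$ is the impedance matrix seen by the loads. Line losses are a positive definite quadratic form in the line currents, and they cannot exceed the source power, which is linear in those currents. The line currents are therefore bounded uniformly in $g$. Loads at a common bus draw currents in phase, so $i$ and $v$ are bounded too. In particular,

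$$g_k|v_k|\le I_{\max}. \tag{2}$$

For one load fed by a unit source through an impedance $z=e^{j\psi}$, the power is

$$p(g)=\frac{g}{|1+zg|^2}=\frac1{g+g^{-1}+2\cos\psi}. \tag{3}$$

Its derivative is positive on $(0,1)$ and negative on $(1,\infty)$. We write $m=p(1)$ for its maximum.

**Network Capacity:** Given demands $P_{0,k}>0$, define the *overload factor* $\mu$ by

$$\frac1\mu=\sup_{g\ge0}\ \min_k\frac{P_k(g)}{P_{0,k}}. \tag{4}$$

If $\mu>K$, then every choice of conductances leaves some load with less than $1/K$ of its demand. In the star network of [4], $\mu$ is the total demand divided by $P_{\max}$.

**Dynamic Load Model:** All loads are inflexible in the sense of [4]:

$$\tau_k\dot g_k=P_{0,k}-P_k(g),\qquad \tau_k>0. \tag{5}$$

The model of [4] has $\tau_k=1$. The nonnegative orthant is invariant, and solutions exist for all $t\ge0$.

**Power Flow Solutions and Cycles:** Equilibria of (5) are power flow solutions, and there are none when $\mu>1$. A *stable cycle* is a nonconstant periodic orbit in the open orthant whose nontrivial Floquet multipliers lie strictly inside the unit circle. It attracts all nearby solutions. Writing $\langle\cdot\rangle$ for a time average, (5) gives $\langle P_k\rangle=P_{0,k}$ on every cycle.

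## 3 Voltage Collapse under Overload

**Definition 1 (Voltage Collapse).** A solution of (5) undergoes VC if $\min_k|v_k(t)|\to0$ as $t\to\infty$.

For a star network this is the definition in [4]. To prove collapse, we show that varying the conductances in time gains little or nothing over holding them fixed.

**Lemma 1 (Static Replacement).** *Suppose that a continuous path $g:[0,t]\to\mathbb R^n_{\ge0}$ has $\langle P_k\rangle\ge d_k>0$ for all $k$.*

*a) If the network is radial, some $g^*\ge0$ has $P(g^*)=d$.*

*b) If all lines have angle $\psi$, some $g^*\ge0$ has $P(g^*)=d\cos\psi$.*

**Theorem 1 (Voltage Collapse).** *For any time constants, every solution of (5) undergoes VC in each of the following cases:*

*a) the network is radial and $\mu>1$;*

*b) all lines have angle $\psi$ and $\mu>1/\cos\psi$;*

*c) $n\le2$ and $\mu>1$.*

*Proof:* In case a) choose $\gamma\in(1/\mu,1)$, and in case b) choose $\gamma\in(1/(\mu\cos\psi),1)$. By Lemma 1 and (4), on each interval $[0,t]$ some load has $\langle P_k\rangle<\gamma P_{0,k}$. For that load, (5) gives $\tau_kg_k(t)\ge(1-\gamma)P_{0,k}t$. Hence $\min_k|v_k(t)|=O(1/t)$ by (2).

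In case c) it suffices, by (2), to show that $\|g(t)\|\to\infty$. There are no equilibria, so this is immediate for $n=1$. For $n=2$, suppose that the solution has an $\omega$-limit point. This point lies in the open quadrant, because $v$ is bounded and so $\dot g_k>0$ whenever $g_k$ is small.

The solution crosses a short transversal through this point repeatedly. The arc between two consecutive crossings, closed up along the transversal, bounds a compact region that is positively or negatively invariant. By the Poincaré–Bendixson theorem, this region contains an equilibrium or a periodic orbit. A periodic orbit encloses an equilibrium, so both cases are impossible. $\square$

**Remark 1.** Lemma 1 holds for arbitrary paths. In DC networks and in radial networks, no load controller can therefore avoid shedding under overload, even on average.

## 4 Network Building Blocks

### 4.1 Limit Models

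A *model* is a pair $(E,Z)\in\mathbb C^n\times\mathbb C^{n\times n}$, used in (1), (4) and (5). For positive diagonal matrices $A,B$, the substitution $v\mapsto Av$, $i\mapsto Bi$ gives the *rescaled* model $(AE,AZB^{-1})$. With $P_0\mapsto ABP_0$ and $\tau\mapsto A^2\tau$, it conjugates the dynamics and preserves $\mu$.

A *limit model* is a limit of rescaled networks with the allowed line angles. A model is *triangular* if $Z$ is block lower triangular and each diagonal block has positive definite Hermitian part. A network with its loads at distinct buses is triangular, with one block.

**Lemma 2 (Persistence).** *In a triangular model, $v$ and $i$ are bounded, and $\mu>1$ if no $g$ satisfies $P(g)\ge P_0$. Under small changes of $(E,Z,P_0,\tau)$, the value $1/\mu$ varies continuously, and stable cycles persist and vary continuously.*

It is thus enough to build our examples as triangular limit models. If such a model has $\mu>K$ and a stable cycle on which every $v_k\ne0$, then so does an actual network. If $|v_k|>|E_k|/2$ on the cycle of the model, then $|v_k|>1/2$ on the cycle of the network. These properties also survive small changes of the network's impedances, demands and time constants.

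### 4.2 One-Way Coupling

In this subsection the lines have one of two angles $\psi_-<\psi_+$. Two parallel lines realize any admittance in the open cone

$$\Sigma=\{\rho e^{-j\psi}:\rho>0,\ \psi_-<\psi<\psi_+\}.$$

We call such a pair a *link*. For loads at distinct buses, put $Y=Z^{-1}$, so that $i=Y(\mathbf 1-v)$. Gluing networks along their source and load buses adds these matrices. Positive multiples of $Y$ are realizable as well.

**Lemma 3 (Passive Gain).** *For every $c\in\mathbb C$ and $\eta>0$, some network with two load buses has $Y_{12}=Y_{21}=c$ and $|Y_{22}|\le\eta$.*

A network is *anchored* if its loads are at distinct buses, each joined to the source by a link. Adjusting these links realizes every small diagonal perturbation of $Y$. Let $\mathcal A$ be the set of limits of rescaled anchored networks. The next lemma lets new loads be driven by any linear function of the old currents without acting back on them.

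**Lemma 4 (Cascade).** *Let $(E,Z)\in\mathcal A$, let $Z'$ be the impedance matrix of an anchored network, let $C$ be any complex matrix of compatible size, and let $\sigma\ge0$. Then $\mathcal A$ contains the model*

$$v=E-Zi,\qquad v'=\sigma\mathbf 1+Ci-Z'i'. \tag{6}$$

Suppose that the first block has a stable cycle of period $T$, and that the driven block has a positive $T$-periodic solution with all multipliers strictly inside the unit circle. Together they form a stable cycle, because the monodromy matrix is block triangular.

### 4.3 Slow Loads and Oscillators

A slow load responds only to the mean square of the voltage that drives it.

**Lemma 5 (Slow Load).** *Let $w\ge0$ be smooth and $T$-periodic, and let $0<P_0<m\langle w\rangle$. For large $\tau$, the equation $\tau\dot g=P_0-w(t)p(g)$ has a $T$-periodic solution in $(0,1)$ with multiplier less than $1$. This solution tends to a constant as $\tau\to\infty$.*

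The driving voltages will come from a pair of loads that oscillate. For two line angles, fix $\psi_-<\psi_1<\psi_2<\psi_+$ and put $z_k=e^{j\psi_k}$.

**Lemma 6 (Oscillator with Two Angles).** *There is an anchored network with two loads, with demands and time constants, that has a stable cycle with the following properties.*

*a) On the cycle, $v_k$ is as close to $1/(1+z_k)$ as desired, and $i_1/i_2$ is not constant.*

*b) There is a complex linear form $\ell$ such that*
$$\langle\operatorname{Re}\ell(i)\rangle>\sup\{\operatorname{Re}\ell(i(g)):P(g)\ge P_0\}.$$

Since $\psi_k>0$, we have $|1+z_k|<2$. We may therefore assume that $|v_k|>1/2$ on this cycle.

**Lemma 7 (Oscillator with One Angle).** *Let $z=e^{j\psi}$ with $0<\psi<\pi/2$. For some $|\omega|=1$ and $\epsilon\in(0,1)$, and some demands and time constants, the model*

$$E=\begin{pmatrix}1\\ \omega\end{pmatrix},\qquad Z=z\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix} \tag{7}$$

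*has a stable cycle on which $v_1,v_2\neq0$ and $v_1$ is not constant.*

## 5 Sustained Overload

### 5.1 Three Loads

We first show that Theorem 1c) is sharp in the number of loads.

**Theorem 2 (Overload with Three Loads).** *Given two distinct angles in $[0,\pi/2)$, there is a network with lines of these angles and three loads, with demands and time constants, such that $\mu>1$ and (5) has a stable cycle. On this cycle all $|v_k|>1/2$, and the variation of the load voltages can be made arbitrarily small.*

*Proof:* Take the oscillator of Lemma 6 and let $z=z_1$. Use Lemma 4 to add a load with

$$v_3=1+\eta\,\ell(i_1,i_2)-zi_3 .$$

Then $P_3=w\,p(g_3)$, where $w=|1+\eta\ell|^2=1+2\eta\operatorname{Re}\ell+O(\eta^2)$ uniformly in $(g_1,g_2)$. Let $w^*$ be the supremum of $w$ over the states in which loads 1 and 2 receive at least their demands. For small $\eta>0$, Lemma 6b) gives $\langle w\rangle>w^*$.

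Choose $mw^*<P_{0,3}<m\langle w\rangle$. No state serves all three loads, so $\mu>1$. For large $\tau_3$, Lemma 5 gives a stable cycle. On it, $v_3=(1+\eta\ell)/(1+zg_3)$ with $g_3<1$, which yields the voltage claims for small $\eta$ and large $\tau_3$. Lemma 2 transfers these properties to a network. $\square$

### 5.2 Arbitrarily Large Overload

To make $\mu$ large, we build a load whose voltage and current are never large together, although each is large in mean square. We then drive one slow load by that voltage and another by that current.

**Theorem 3 (Unbounded Overload with Six Loads).** *Given two distinct angles in $[0,\pi/2)$ and any $K>1$, there is a network with lines of these angles and six loads, with demands and time constants, such that $\mu>K$ and (5) has a stable cycle on which all $|v_k|>1/2$.*

*Proof:* Take the oscillator of Lemma 6, with period $T$, and write $z=z_1$ and $\psi=\psi_1$. Put

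$$s=i_1-\lambda i_2,\qquad S=\sup_{g_1,g_2\ge0}|s|<\infty,$$

where $\lambda$ is the value of $i_1/i_2$ on the cycle at time $0$. On the cycle, $w(t)=|s(t)|^2$ is not identically zero, and $w(t)\le ct^2$ for some $c>0$. Fix $0<t_1<t_2<t_3<T$ and $w_0>0$ such that $w\ge w_0$ on $[t_1,t_3]$. Set $P_*=w_0/121$.

*Step 1: Loads 3 and 4.* For $0<\delta<1$, let $b=\sqrt{1-\delta^2}$. Choose $|\beta|=1$ with $\operatorname{Re}\beta=\delta\cos\psi$, and put $r=(1-\delta\bar z\beta)/b$. Since $(1-\delta\bar z\beta)(1-\delta\bar z\bar\beta)=b^2$, we have $1/r=(1-\delta\bar z\bar\beta)/b$. Add two loads by

$$\delta\begin{pmatrix}v_3\\v_4\end{pmatrix}=s\begin{pmatrix}1\\r\end{pmatrix}-z\begin{pmatrix}1&b\\b&1\end{pmatrix}\begin{pmatrix}i_3\\i_4\end{pmatrix}.$$

Lemma 4 applies with $\sigma=0$. Indeed, the new impedance block belongs to two buses joined to each other by a link $\bar zb/\delta$ and to the source by links $\bar z(1-b)/\delta$. Solving for the voltages gives

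$$v_3=\frac{s(1+\beta g_4)}{D},\qquad v_4=\frac{rs(1+\bar\beta g_3)}{D},\qquad D=\delta+z(g_3+g_4)+\delta z^2g_3g_4. \tag{8}$$

Observe that $|D|\ge\operatorname{Re}(\bar zD)\ge g_3+g_4$. If $g_3\ge1$, this gives $|v_3|\le|s|$. If $g_3\le1$, then $g_3(1+g_4)\le g_3+g_4$ gives $|i_3|\le|s|$. Thus, in every state,

$$\min(|v_3|,|i_3|)\le S. \tag{9}$$

Choose $(P_{0,3},\tau_3)=(P_*,\tau)$ and $(P_{0,4},\tau_4)=|r|^2(P_*,\tau)$. With $q(g)=1+2\delta g\cos\psi+g^2$, the driven equations become

$$\tau\dot g_3=P_*-\frac{w\,g_3q(g_4)}{|D|^2},\qquad \tau\dot g_4=P_*-\frac{w\,g_4q(g_3)}{|D|^2}.$$

Subtracting them gives

$$\tau\frac{d}{dt}(g_3-g_4)=-\frac{w(1-g_3g_4)}{|D|^2}\,(g_3-g_4). \tag{10}$$

The diagonal $g_3=g_4=g$ is therefore invariant. On it,

$$\tau\dot g=P_*-w(t)F(g),\qquad F=\frac{gq(g)}{|D|^2},\qquad D=\delta+2zg+\delta z^2g^2. \tag{11}$$

*Step 2: A periodic solution.* Put $G=1+P_*T/\tau$ and $t_*=(\tau/c)^{1/3}$. For all sufficiently small $\tau$,

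$$\frac{P_*(t_2-t_1)}{\tau}>\log(1+G^2),\qquad t_*\le T,\qquad 4c\tau t_*<P_*^2. \tag{12}$$

These conditions do not involve $\delta$. Take $\delta\le1/G$ and let $J=[0,\delta/8]$.

A solution of (11) that starts in $J$ at time $t_3-T$ stays below $G$ until $t_3$. For $\delta/8\le g\le G$ we have $|D|\le11g$, and hence $F\ge(g+g^{-1})/121$. For such $g$ and for $t\in[t_1,t_3]$,

$$\tau\dot g\le-\frac{P_*}2\,(g+g^{-1}),\qquad\text{so}\qquad \frac{d}{dt}\log(1+g^2)\le-\frac{P_*}\tau .$$

By (12), the solution is in $J$ at time $t_2$ and stays there until $t_3$. The period map thus sends $J$ into itself and has a fixed point. We obtain a $T$-periodic solution with $0<g\le G$ that lies in $J$ during $[t_2,t_3]$.

On $J$ we have $|D|\le2\delta$. With $\Gamma=w_0(t_3-t_2)/4$, it follows that

$$\int_{t_2}^{t_3}\frac{w}{|D|^2}\,dt\ge\frac\Gamma{\delta^2}. \tag{13}$$

*Step 3: Stability.* By (10) and (11), the two multipliers are $e^{-L_1/\tau}$ and $e^{-L_2/\tau}$, where

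$$L_1=\int_0^T\frac{w(1-g^2)}{|D|^2}\,dt,\qquad L_2=\int_0^TwF'(g)\,dt .$$

The first integrand is always at least $-w/4$, because $|D|\ge2g$. On $J$ it is at least $w/(2|D|^2)$. Hence

$$L_1\ge\frac{\Gamma}{2\delta^2}-\frac{T\langle w\rangle}4 .$$

For the second integral, $q'\ge0$ gives $gF'/F\ge1-2g|D'|/|D|$. On $(0,G]$ we have $|D'|\le4$, so $gF'/F\ge-3$. Thus $F'\ge-24F/\delta$ on $[\delta/8,G]$.

On $J$ we have $|D'|\le9/4$ and $|D|\ge\operatorname{Re}D\ge9\delta/10$. There $gF'/F\ge1/3$, and so $F'\ge1/(3|D|^2)$. Periodicity gives $\int_0^TwF\,dt=P_*T$, whence

$$L_2\ge\frac{\Gamma}{3\delta^2}-\frac{24P_*T}{\delta}.$$

Both multipliers are less than $1$ when $\delta$ is small.

*Step 4: Large mean squares.* By (8) and (13),

$$\langle|v_3|^2\rangle\ge\frac\Gamma{T\delta^2}. \tag{14}$$

To bound the current, note that $F(g)\le(g+g^{-1})/2$. For $\underline g(t)=P_*t/(2\tau)$ and $0<t\le t_*$, (12) gives

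$$wF(\underline g)\le\frac{cP_*t^3}{4\tau}+\frac{c\tau t}{P_*}<\frac{P_*}2 .$$

Thus $\underline g$ is a strict subsolution of (11). Since $g(0)>0$, we have $g\ge\underline g$ on $[0,t_*]$. Multiplying (11) by $g$ and averaging now yields

$$\langle|i_3|^2\rangle=\langle gP_3\rangle=P_*\langle g\rangle\ge\frac{P_*^2}{4Tc^{2/3}\tau^{1/3}}. \tag{15}$$

Choose first $\tau$ and then $\delta$ so small that Steps 2 and 3 apply and both mean squares exceed $2KS^2$.

*Step 5: Loads 5 and 6.* Both $v_3$ and $i_3$ are linear in $(i_1,\dots,i_4)$. By Lemma 4 we may add

$$v_5=v_3-zi_5,\qquad v_6=i_3-zi_6,\qquad P_{0,5}=P_{0,6}=2KmS^2 .$$

For large $\tau_5$ and $\tau_6$, Lemma 5 gives a stable cycle of all six loads. On the other hand, (9) gives $\min(P_5,P_6)\le mS^2$ in every state. Hence $\mu\ge2K$.

Finally, move $\lambda$ slightly off the smooth curve traced by $i_1/i_2$. The model remains in $\mathcal A$. By Lemma 2, the stable cycle persists and $\mu>K$. The motion of loads 1 and 2 is unchanged, so $s$ no longer vanishes on the cycle. By (8), neither do $v_3$ and $v_4$, nor $v_5=v_3/(1+zg_5)$ and $v_6=g_3v_3/(1+zg_6)$.

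Since $E_3=\dots=E_6=0$, we have $|v_k|>|E_k|/2$ for all six loads. Lemma 2 gives the required network. $\square$

**Remark 2.** Large overload requires large voltage swings. Suppose that $0<\underline V_k\le|v_k|\le\overline V_k$ on a cycle. At a minimum of $g_k$ we have $P_k=P_{0,k}$, so $g_k\ge P_{0,k}/\overline V_k^2$ throughout. Therefore $\mu\le\max_k(\overline V_k/\underline V_k)^2$. The networks of Theorem 3 also have many unloaded buses, widely separated impedances, and voltages far above that of the source. They delimit what can be proved from the network laws and (5), and are not proposed as designs.

### 5.3 A Single Line Angle

With one line angle, Lemma 3 is unavailable. However, loads operating near their maximum power can supply the missing phase shifts.

**Theorem 4 (Overload with One Angle).** *For each $\psi\in(0,\pi/2)$ there is a network whose lines all have angle $\psi$, with demands and time constants, such that $\mu>1$ and (5) has a stable cycle on which no load voltage vanishes.*

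*Proof:* *Step 1: Five loads with ideal sources.* Take the oscillator (7). Let $c=\langle v_1\rangle$ and $R>\sup_g|v_1-c|$. For $l=1,2,3$, put $a_l=c+Re^{2\pi jl/3}$ and add a load with

$$v_{2+l}=\tfrac12(v_1-a_l)-zi_{2+l}.$$

In any state, some $a_l-c$ makes an angle of at most $\pi/3$ with $v_1-c$. For this $l$,

$$|v_1-a_l|^2\le|v_1-c|^2-R|v_1-c|+R^2\le R^2 .$$

On the cycle, however, every $l$ has $\langle|v_1-a_l|^2\rangle=R^2+\langle|v_1-c|^2\rangle>R^2$. Give the three loads a common demand slightly above $mR^2/4$ and large time constants. Then $\mu>1$, and Lemma 5 gives a stable cycle. No voltage vanishes on it, since $v_1\ne a_l$.

The oscillator consists of two buses joined by a line of admittance $\bar z\epsilon/(1-\epsilon^2)$. Each is fed from a suitable constant phasor through a line of admittance $\bar z/(1+\epsilon)$. Load $2+l$ is fed from bus 1 and from the phasor $-a_l$ through two lines of impedance $2z$, with the effect on bus 1 neglected. It remains to obtain these five phasors from one source.

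*Step 2: Generating the phasors.* Consider a one-way chain of $N$ further loads, with conductances $g'_k$ and voltages

$$u_0=1,\qquad u_k=\frac{u_{k-1}}{1+zg_k'} .$$

At $g'=\mathbf 1$ the voltages $(1+z)^{-k}$ have arguments $-k\psi/2$. For large $N$, their convex hull contains a neighborhood of $0$. After rescaling the five-load model by a small constant, each of its five phasors is a convex combination of these values. Replace each line to such a phasor by lines to the chain buses, dividing its admittance according to the convex weights.

The resulting model is triangular. Its stages are the individual chain loads, then the oscillator, then the three slow loads. It is also a limit model. To see this, multiply the admittances introduced at stage $h$ by $\varepsilon^h$, and rescale the load currents of that stage by $\varepsilon^{-h}$. The effect of later stages on earlier ones vanishes as $\varepsilon\to0$.

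*Step 3: Demands on the chain.* Let each chain load demand the power it receives at $g'=(1-\eta)\mathbf 1$. For $\eta=0$, meeting these demands forces $g_1'=1$, then $g_2'=1$, and so on, by (3). Step 1 then shows that no state serves all loads. By Lemma 2, $\mu>1$ for $\eta=0$ and for small $\eta>0$.

For such $\eta>0$, the point $(1-\eta)\mathbf 1$ is an exponentially stable equilibrium of the chain, because its Jacobian is triangular and $p'(1-\eta)>0$. It supplies five phasors close to the intended ones, so the cycle of Step 1 persists. The whole model has a stable cycle with nonzero voltages, and Lemma 2 gives the network. $\square$

**Corollary 1 (Critical Overload).** *For nonempty $\Psi\subset[0,\pi/2)$, let $\mu_c(\Psi)$ be the supremum of $\mu$ over all networks with line angles in $\Psi$, all demands and all time constants for which some solution avoids VC. Then*

$$\mu_c(\{0\})=1,\qquad 1<\mu_c(\{\psi\})\le\frac1{\cos\psi}\ \ (\psi>0),\qquad \mu_c(\Psi)=\infty\ \ (|\Psi|\ge2).$$

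*Proof:* Combine Theorems 1b), 3 and 4 with the fact that a single line has an equilibrium at $\mu=1$. $\square$

## 6 Conclusions

For the load model of [4], overload implies voltage collapse in every DC network, every radial network, and every network with at most two loads in the class considered here. In meshed AC networks it does not. A common line angle limits the overload that can be sustained, while two angles remove every such limit. In general networks, a proof of collapse must therefore exclude time-varying operation as well as power flow solutions.

Our constructions choose the time constants, and their stability is local. We have not shown that the cycles are reached from the no-load state or by slowly increasing the demand. Two quantitative problems remain: (a) the exact value of $\mu_c(\{\psi\})$ for $\psi>0$, and (b) the least number of loads, between three and six, that permits unbounded overload.

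## Appendix A: Proofs of Lemmas

**Lemma 1.** *Proof:* Let $V_b$ be the voltage at bus $b$. Let $\hat P_b$ and $\hat d_b$ be the sums of $P_k$ and $d_k$ over the loads at that bus.

a) Delete all subtrees that carry no load. For $b\neq0$, let $b'$ be its parent, $z_b$ the impedance of the line between them, and $I_b$ the current toward $b$. Put $S_b=V_b\bar I_b$, $\xi_b=|I_b|^2$ and $U_b=|V_b|^2$. The branch flow equations are

$$S_b=\hat P_b+\sum_{a:\,a'=b}(S_a+z_a\xi_a),\qquad U_b=U_{b'}-2\operatorname{Re}(\bar z_bS_b)-|z_b|^2\xi_b,\qquad \xi_bU_b=|S_b|^2,$$

with $U_0=1$. The first two define affine maps $S(\hat P,\xi)$ and $U(\hat P,\xi)$. For nonnegative arguments, $\operatorname{Re}S_b$ and $\operatorname{Im}S_b$ are nonnegative and nondecreasing, and $U_b$ is nonincreasing.

Cauchy–Schwarz gives $\langle\xi_b\rangle\langle U_b\rangle\ge|\langle S_b\rangle|^2>0$. Hence

$$\xi\longmapsto\left(\frac{|S_b(\hat d,\xi)|^2}{U_b(\hat d,\xi)}\right)_b$$

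is a continuous map of the box $0\le\xi\le\langle\xi\rangle$ into itself. By Brouwer's theorem it has a fixed point, which solves all three equations with powers $\hat d$. Going down the tree, set $\bar I_b=(S_b+z_b\xi_b)/V_{b'}$ and $V_b=V_{b'}-z_bI_b$. These phasors reproduce $\xi$, $S$ and $U$, and satisfy Kirchhoff's laws with $g_k^*=d_k/U_b$ for each load $k$ at bus $b$.

b) Write the line admittances as $e^{-j\psi}c_{ab}$. Let $L$ be the Laplacian of the weights $c_{ab}$ with row and column $0$ removed, so that $L^{-1}\ge0$ entrywise. Kirchhoff's current law gives

$$\bar V_b\sum_ac_{ab}(V_a-V_b)=e^{j\psi}\hat P_b .$$

Put $u_b=\langle|V_b|^2\rangle^{1/2}$. Taking real parts, averaging and applying Cauchy–Schwarz gives $u_b[L(\mathbf 1-u)]_b\ge\hat d_b\cos\psi$. If $u_b=0$, then $\hat d_b=0$ and $[L(\mathbf 1-u)]_b\ge0$. Reading quotients entrywise, and as zero when the numerator is zero, we get

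$$\mathbf 1-u\ge\cos\psi\,L^{-1}(\hat d/u).$$

On the polydisc $|V_b-1|\le1-u_b$ we have $|V_b|\ge u_b$. The continuous map $V\mapsto\mathbf 1-e^{j\psi}\cos\psi\,L^{-1}(\hat d/\bar V)$ therefore sends this polydisc into itself. A fixed point solves Kirchhoff's laws with $g_k^*=d_k\cos\psi/|V_b|^2$. $\square$

**Lemma 2.** *Proof:* Put $\theta_k=g_k/(1+g_k)$, $\Theta=\operatorname{diag}\theta$ and $M=I-\Theta+Z\Theta$. Then

$$i=\Theta M^{-1}E,\qquad v=(I-\Theta)M^{-1}E .$$

The matrix $M$ is invertible on the closed cube $[0,1]^n$. It suffices to check this for one diagonal block. If $Ma=0$, then

$$\sum_k\theta_k(1-\theta_k)|a_k|^2+\operatorname{Re}\big[(\Theta a)^*Z\,\Theta a\big]=0 .$$

This gives $\Theta a=0$, and then $a=0$.

Thus $v$, $i$ and $P$ extend smoothly to the compact cube, jointly with nearby $(E,Z)$. Moreover, $P_k=0$ when $\theta_k=1$. This proves the statements about boundedness and $\mu$. Persistence of stable cycles follows from the implicit function theorem applied to a Poincaré map. $\square$

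**Lemma 3.** *Proof:* Call $-Y_{21}/Y_{22}$ the *gain* of a network with terminals $0,1,2$. It is the open-circuit potential of terminal 2 when terminals 0 and 1 have potentials $0$ and $1$. Note that $Y_{22}\in\operatorname{cl}\Sigma\setminus\{0\}$, since it is a sum of line admittances weighted by squared moduli of potential differences.

Let $\mathcal G$ be the closure of the set of gains. It has three properties.

- It contains a neighborhood of $1/2$, because two links $y,y'$ form a divider with gain $y/(y+y')$.
- It is closed under $x\mapsto1-x$, by exchanging terminals 0 and 1.
- It is closed under products, by feeding one network from the output of another and scaling the admittances of the later network toward zero.

Taking powers of a small arc through $1/2$ shows that $\mathcal G$ contains a full circle $|x|=2^{-h}$. It therefore contains $1+2^{-h}$, which is the mechanism of [13]. Taking products again, it contains circles about $0$ of arbitrarily large radius $R$.

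Let $\psi_0=(\psi_-+\psi_+)/2$ and $|\omega|=1$. Choose a network whose gain is within distance $1$ of $-R\omega e^{j\psi_0}$, and scale it so that $|Y_{22}|=\eta$. Since $|\arg(e^{j\psi_0}Y_{22})|<\pi/4$,

$$\operatorname{Re}(\bar\omega Y_{21})\ge\eta\,(R/\sqrt2-1).$$

The set of values of $Y_{21}$ realizable with $|Y_{22}|\le\eta$ thus lies in no half-plane. It is convex, so it is all of $\mathbb C$. $\square$

**Lemma 4.** *Proof:* The set $\mathcal A$ is closed and invariant under rescaling. We may therefore assume that $(E,Z)$ is an anchored network and that $\sigma=1$. Put $Y=Z^{-1}$, $Y'=Z'^{-1}$ and $W=Y'CY$.

Apply Lemma 3 to each entry of $W$, with terminal 1 at the old load and terminal 2 at the new one. Gluing these networks realizes

$$\begin{pmatrix}\Delta&W^T\\W&\Delta'\end{pmatrix},$$

where $\Delta,\Delta'$ are diagonal and $\Delta'$ is as small as desired. Take it so small that $Y'-\Delta'$ belongs to an anchored network. For small $\epsilon>0$, so does $Y-\epsilon\Delta$.

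Scale the glued network by $\epsilon$ and add the blocks $Y-\epsilon\Delta$ and $\epsilon(Y'-\Delta')$. This gives an anchored network. After the new currents are divided by $\epsilon$, its admittance matrix is

$$\begin{pmatrix}Y&\epsilon W^T\\W&Y'\end{pmatrix}\ \xrightarrow[\epsilon\to0]{}\ \begin{pmatrix}Y&0\\W&Y'\end{pmatrix}=\begin{pmatrix}Z&0\\-C&Z'\end{pmatrix}^{-1}.$$

The limit is (6). $\square$

**Lemma 5.** *Proof:* The averaged vector field $P_0-\langle w\rangle p(g)$ has a zero in $(0,1)$ with negative derivative. By the averaging theorem [15, Theorem 4.1.1], a hyperbolic equilibrium of the averaged equation gives a hyperbolic $T$-periodic solution of the same stability type, within $O(1/\tau)$ of it. $\square$

**A planar system.** Both oscillators are perturbations of

$$\dot x=f_1:=x^2-x-2y,\qquad \dot y=f_2:=x+(1+\nu)y+\chi y^2,\qquad \chi\in\{0,1\}. \tag{A.1}$$

The Jacobian at the origin has trace $\nu$ and determinant $1-\nu$. At $\nu=0$, the variable $X=x+y$ gives $\dot X=-y+Q$ and $\dot y=X+R$, where $Q=(X-y)^2+\chi y^2$ and $R=\chi y^2$. The Hopf coefficient [15, (3.4.11)] is

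$$\frac{Q_{Xy}(Q_{XX}+Q_{yy})-R_{Xy}(R_{XX}+R_{yy})-Q_{XX}R_{XX}+Q_{yy}R_{yy}}{16}=\frac{\chi^2-2}4<0 .$$

The bifurcation is supercritical. For small $\nu>0$, (A.1) has a hyperbolic attracting cycle, which shrinks to the origin as $\nu\to0$.

**Lemma 6.** *Proof:* *Construction.* Let

$$Z=\begin{pmatrix}z_1&\epsilon\zeta\\ \epsilon\zeta&z_2\end{pmatrix}.$$

For fixed $\zeta\in\mathbb C$ and small $\epsilon$, this matrix belongs to an anchored network. Indeed, the off-diagonal entry of $Z^{-1}$ is realized with $O(\epsilon)$ weights on four fixed networks having $Y_{12}=\pm1,\pm j$. The remaining diagonal entries are $\bar z_k+O(\epsilon)\in\Sigma$.

Let $p_k$ and $m_k$ be as in (3) for $z_k$, and let $l=3-k$. Then

$$i_k=(1-\epsilon\zeta i_l)\frac{g_k}{1+z_kg_k},\qquad P_k=|1-\epsilon\zeta i_l|^2p_k(g_k).$$

Substitute $g_k=1+\epsilon x_k/m_k$ and use $(1+z_k)^{-2}=m_k\bar z_k$. For some complex linear forms $\Lambda_k$,

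$$z_k\big(i_k-i_k(\mathbf 1)\big)=\epsilon x_k-\epsilon^2\Big[\frac{z_kx_k^2}{m_k(1+z_k)}+\Lambda_k(x_1,x_2)\Big]+O(\epsilon^3), \tag{A.2}$$

$$P_k-P_k(\mathbf 1)=-\epsilon^2\big[x_k^2+2m_k\operatorname{Re}(\zeta\bar z_l)\,x_l\big]+O(\epsilon^3). \tag{A.3}$$

By analyticity, the remainders are $O(\epsilon^3)$ in $C^1$ on compact sets.

Since $z_1,z_2$ are linearly independent over $\mathbb R$, we can choose $\zeta$ so that the brackets in (A.3) are $x_1^2-2x_2$ and $x_2^2+x_1$. Put $x=x_1+\frac12$ and $y=x_2-\frac{1+\nu}2$. Let $P_0$ be the powers at $x=y=0$, and let $\tau_k=\epsilon m_k$. Then (5) is an $O(\epsilon)$ perturbation of (A.1) with $\chi=1$. For small $\nu>0$, and then small $\epsilon$, it has a stable cycle.

*Part a).* On the cycle, $v_k\to1/(1+z_k)$ as $\epsilon\to0$. If $i_1/i_2$ were constant along a sequence $\epsilon\to0$, then (A.2) would place the cycle of (A.1) on a line. This is impossible.

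*Part b).* We first work with (A.1). Let $\varphi=0.52\,x^2-y^2$. On the cycle, the identity $\langle xf_1+2yf_2\rangle=0$ reads

$$\langle x^2(1-x)\rangle=2\langle y^2(1+\nu+y)\rangle .$$

Hence $\langle y^2\rangle/\langle x^2\rangle\to1/2$ as $\nu\to0$. Fix $\nu<0.05$ so small that $\langle\varphi\rangle=3\eta>0$.

A nonzero equilibrium of (A.1) satisfies

$$y=\tfrac12x(x-1),\qquad x^3-2x^2+(3+2\nu)x+2-2\nu=0 .$$

This cubic is increasing and is positive at $x=-0.45$. Thus $x<-0.45$ and $y^2/x^2>0.725^2>0.52$. Therefore $\varphi\le0$ at every equilibrium.

The set $\mathcal K_0=\{f_1\le0,\ f_2\le0\}$ is compact, because $f_1+f_2$ is coercive. On its compact subset where $\varphi\ge\eta$, we have $f_1+f_2<0$. For large $M$, the polynomial $\Phi=\varphi+M(f_1+f_2)$ consequently satisfies

$$\Phi<\eta\ \text{ on }\mathcal K_0,\qquad \langle\Phi\rangle=3\eta. \tag{A.4}$$

We now transfer (A.4) to the network. The polynomial $\Phi$ lies in the span of $1,x_1,x_2,x_1^2,x_2^2$. Divide the real part of (A.2) by $\epsilon$ and its imaginary part by $\epsilon^2$. Since $\operatorname{Im}\frac{z_k}{1+z_k}=\frac12\tan\frac{\psi_k}2\neq0$, there are linear forms $\ell_\epsilon$ and constants $c_\epsilon$ such that $c_\epsilon+\operatorname{Re}\ell_\epsilon(i)\to\Phi$ uniformly on compact sets.

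It remains to check that the sets $\mathcal K_\epsilon=\{P\ge P_0\}$ are uniformly bounded in the coordinates $(x,y)$. In the variables $\theta$ from the proof of Lemma 2, $P_k-p_k$ has Lipschitz constant $O(\epsilon)$ on the whole square. Also $p_k\le m_k-c_0(\theta_k-\frac12)^2$ for some $c_0>0$, and $P_{0,k}=P_k(\mathbf 1)+O(\epsilon^2)$. Summing over $k$, points of $\mathcal K_\epsilon$ satisfy

$$c_0\|\theta-\tfrac12\mathbf 1\|^2\le O(\epsilon)\,\|\theta-\tfrac12\mathbf 1\|+O(\epsilon^2).$$

Thus $g=\mathbf 1+O(\epsilon)$, as required. Every limit point of the sets $\mathcal K_\epsilon$ lies in $\mathcal K_0$, so (A.4) proves b) with $\ell=\ell_\epsilon$ for small $\epsilon$. $\square$

**Lemma 7.** *Proof:* Put $H(g)=zg/(1+zg)$ and $H_k=H(g_k)$, so that $|H_k|\le1$. Solving (7) gives

$$P_1=p(g_1)\left|\frac{1-\epsilon\omega H_2}{1-\epsilon^2H_1H_2}\right|^2,\qquad P_2=p(g_2)\left|\frac{1-\epsilon\bar\omega H_1}{1-\epsilon^2H_1H_2}\right|^2 .$$

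In particular, the voltages do not vanish in the open quadrant. Substitute $g=(1+\epsilon^2x_1,\ 2+\epsilon^3x_2)$. Using $H'(1)=m$ and $p'(2)<0$, we obtain, in $C^1$ on compact sets,

$$P_1-P_1(1,2)=-\epsilon^4m^2\,[x_1^2+\alpha x_1+ax_2+O(\epsilon)],$$

$$P_2-P_2(1,2)=-\epsilon^3|p'(2)|\,[bx_1+x_2+O(\epsilon)],$$

where

$$\alpha=-2\operatorname{Re}H(2),\qquad a=\frac{2\operatorname{Re}(\omega H'(2))}m,\qquad b=\frac{2m\,p(2)\operatorname{Re}\omega}{|p'(2)|}.$$

Because $\psi>0$, the number $H'(2)=1/(\bar z+4+4z)$ is not real. We can therefore choose $\omega$ with $ab<0$. Set

$$\kappa=-\tfrac12ab(1+\nu),\qquad x_1=\kappa x-\tfrac12(\kappa+\alpha),\qquad x_2=\kappa b(1+\nu)y .$$

Let $P_0$ be the powers at $x=y=0$, and take $\tau_1=\epsilon^2m^2\kappa$ and $\tau_2=|p'(2)|/(1+\nu)$. Then (5) is an $O(\epsilon)$ perturbation of (A.1) with $\chi=0$. It has a stable cycle for small $\nu>0$ and then small $\epsilon$.

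If $v_1$ were constant on this cycle, $g_1$ would be a periodic solution of an autonomous scalar equation, hence constant. The same would then hold for $g_2$, a contradiction. $\square$
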